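# Does a Matched-KL Certificate for Reward Models Need Derivatives?

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from human feedback (RLHF), two reward models can be compared by optimizing each until its policy lies at a prescribed KL distance from a reference. Anonymous (2027) certify such a comparison from partial score observations, using a finite cover of the rewards that fit those observations. Their proof implicitly differentiates the optimization strength with respect to the reward, removes the resulting inverse variance by an orthogonal projection, and integrates along a path. We prove the same theorem, with the same hypotheses and constants, without any of these steps. At equal KL distance, each optimized policy scores at least as well as the other under its own reward. This allows both unknown strengths to be replaced by a common upper bound. The resulting inequality shows that the KL budget is reachable, that the strength reaching it is unique, and that the gain is stable. A four-response example shows that the constant in the gain bound is optimal.

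## 1 Introduction

An RLHF pipeline optimizes a policy against a reward model (RM) while penalizing KL divergence from a reference policy. Since RMs have different scales, it is natural to compare them at a common KL distance. When only some scores of an RM are observed, the comparison must hold for every reward consistent with those scores. Each of these rewards needs its own optimization strength to reach the given distance.

Skalse et al. (2023) and Lazzati & Metelli (2026) study which downstream conclusions survive ambiguity in a reward. Anonymous (2027), which we call the *source paper*, brings this question to static RM evaluation. Its analysis culminates in Theorem 4.3, a uniform comparison at finite matched KL, and we take this as its main theorem. Its earlier identified interval and remainder bound follow in a few lines from the Cauchy–Schwarz and Hölder inequalities, and we do not use them. The only previous proof of Theorem 4.3 that we know is the sensitivity analysis in Appendix A.6 of that paper.

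We instead compare two optimized policies directly. The method adapts the classical stability argument for strongly convex regularizers (Nesterov, 2005) to two different regularization strengths. Appendix B credits the individual ingredients.

**RQ1: Can two policies at the same KL distance be compared without estimating the gap between their strengths?** Yes. Their symmetrized KL divergence is a sum of two reward advantages, each multiplied by one of the strengths. Matching the KL distances makes both advantages nonnegative, so an upper bound on the strengths is enough (Lemma 3.2).

**RQ2: Does this comparison recover the full certificate?** Yes. Three substitutions in Lemma 3.2 give the existence, uniqueness, and gain assertions with the original constants (Theorem 4.1). The constant in the gain bound cannot be reduced (Proposition 4.2).

Appendices A.1 and A.2 contain the complete proof. It invokes no result of the source paper.

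## 2 Preliminaries and problem setup

### 2.1 Rewards and target utility

We work in the setting of Section 4 of the source paper. Prompts are drawn as $x\sim D_X$, and the reference policy $\pi_0(\cdot\mid x)$ has finite support. All sums and extrema over responses $y$ use this support. The target reward $r_G$ and the candidate rewards are bounded.

For a policy $p$ and a bounded function $f(x,y)$, write $\operatorname{osc}_y f=\max_y f-\min_y f$ and

$$
\langle p,f\rangle=\mathbb E_x\sum_y p(y\mid x)f(x,y),
\qquad
\|f\|_{\rm osc}=\sqrt{\mathbb E_x(\operatorname{osc}_y f)^2}.
\tag{1}
$$

The pairing extends linearly to differences of policies. Adding a function of $x$ alone to $f$ changes neither $\langle p-q,f\rangle$ nor $\|f\|_{\rm osc}$. The target utility of $p$ is $\langle p,r_G\rangle$, and its mean KL distance from the reference is $\mathrm{KL}(p)=\langle p,\log(p/\pi_0)\rangle$.

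### 2.2 KL-regularized optimization

Optimizing $r$ at strength $t\ge0$ means maximizing $t\langle p,r\rangle-\mathrm{KL}(p)$. The maximizer is the Gibbs policy

$$
\pi_t^r(y\mid x)=\frac{\pi_0(y\mid x)e^{tr(x,y)}}{\sum_{y'}\pi_0(y'\mid x)e^{tr(x,y')}}.
\tag{2}
$$

Optimality of $p=\pi_t^r$ against a policy $q$ reads

$$
\mathrm{KL}(p)-\mathrm{KL}(q)\le t\langle p-q,r\rangle .
\tag{3}
$$

To check this directly, note that the right side equals $\langle p-q,\log(p/\pi_0)\rangle$. It therefore exceeds the left side by $\langle q,\log(q/p)\rangle$, which is a mean KL divergence and hence nonnegative.

Put $\rho_r(t)=\mathrm{KL}(\pi_t^r)$, so that $\rho_r(0)=0$. The divergence at each prompt is continuous in $t$ and at most $t\operatorname{osc}_y r$. Thus $\rho_r$ is continuous by bounded convergence. When $\rho_r(t)=\rho$ has a unique solution $t_r(\rho)$, the *matched-KL gain* is

$$
G_\rho(r)=\langle\pi^r_{t_r(\rho)}-\pi_0,\ r_G\rangle .
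$$

### 2.3 Score observations and feasible rewards

Candidate rewards are linear in a feature map $\phi$, and their coefficients are observed through a matrix $A$. Let the columns of $N$ be an orthonormal basis of $\ker A$. Under a norm bound, the rewards consistent with the observations of candidate $i\in\{1,2\}$ are

$$
r_{i,z}(x,y)=\phi(x,y)^\top(w_{0,i}+Nz),
\qquad
z\in Z_i=\{z:\|z\|_2\le R_i\}.
\tag{4}
$$

Fix a finite cover $\widehat Z_i\subset Z_i$ such that each $z\in Z_i$ has some $z_j\in\widehat Z_i$ with $\|z-z_j\|_2\le\delta_i$.

Write $d_{xyy'}=\phi(x,y)-\phi(x,y')$, $B_G(x)=\operatorname{osc}_y r_G$, and

$$
D_x=\max_{y,y'}\|N^\top d_{xyy'}\|_2,
\qquad
\widehat B_{i,x}=\max_{y,y'}\Big\{|d_{xyy'}^\top w_{0,i}|+R_i\|N^\top d_{xyy'}\|_2\Big\}.
\tag{5}
$$

The constants of the certificate, understood to be finite, are those of Equation 82 of the source paper:

$$
K_i(T)=\frac{T^2}{4}\sqrt{\mathbb E_x\widehat B_{i,x}^2\ \mathbb E_xD_x^2},
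\qquad
H(T)=\frac T4\sqrt{\mathbb E_xB_G(x)^2\ \mathbb E_xD_x^2}.
\tag{6}
$$

## 3 From optimality to policy stability

### 3.1 What fixed-strength stability leaves open

Standard Lipschitz estimates for the softmax map control $\pi_s^r-\pi_t^{r'}$ through

$$
sr-tr'=s(r-r')+(s-t)r'.
$$

A cover makes $r-r'$ small, but gives no direct control of $s-t$. At matched KL, the sensitivity of the strength involves the inverse of the reward variance under the optimized policy, and this variance can be very small. The source paper computes that sensitivity and then shows that the inverse variance drops out of the gain bound. We never estimate $s-t$.

### 3.2 Comparing two optimized policies

For Gibbs policies $p$ and $q$, let

$$
J(p,q)=\langle p-q,\log(p/q)\rangle
$$

be their symmetrized KL (Jeffreys) divergence. It is nonnegative, and it is finite because the rewards are bounded. We use the following standard inequality, whose short proof is included in Appendix A.1.

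**Lemma 3.1 (Symmetrized Pinsker inequality).** *For Gibbs policies $p,q$ and bounded $f$,*

$$
|\langle p-q,f\rangle|\le\tfrac12\|f\|_{\rm osc}\sqrt{J(p,q)}.
\tag{7}
$$

**Lemma 3.2 (Stability at common strength or common KL).** *Let $r,r'$ be bounded, and let $p=\pi_s^r$ and $q=\pi_t^{r'}$ with $s,t\in(0,T]$. If either $s=t=T$ or $\mathrm{KL}(p)=\mathrm{KL}(q)$, then for every bounded $f$,*

$$
|\langle p-q,f\rangle|\le\frac T4\,\|f\|_{\rm osc}\,\|r-r'\|_{\rm osc}.
\tag{8}
$$

Two policies at matched KL therefore obey the same bound as two policies optimized at the common strength $T$. The lemma assumes nothing about rewards between $r$ and $r'$, which need not even reach the common KL distance.

## 4 From policy stability to finite certificates

### 4.1 RM comparison at a fixed KL budget

**Theorem 4.1 (Matched-KL certificate; Anonymous, 2027, Theorem 4.3).** *Let $\rho>0$. For $i=1,2$, let $0<T_i<\infty$ satisfy*

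$$
\min_{z_j\in\widehat Z_i}\rho_{r_{i,z_j}}(T_i)-K_i(T_i)\delta_i>\rho.
\tag{9}
$$

*For each $z\in Z_i$, the equation $\rho_{r_{i,z}}(t)=\rho$ then has exactly one solution $t\ge0$, and this solution lies in $(0,T_i)$.*

*Given estimates with $|\widehat G_{i,j}-G_\rho(r_{i,z_j})|\le\varepsilon_{i,j}$, put*

$$
\ell_i=\min_j(\widehat G_{i,j}-\varepsilon_{i,j})-H(T_i)\delta_i,
\qquad
u_i=\max_j(\widehat G_{i,j}+\varepsilon_{i,j})+H(T_i)\delta_i.
\tag{10}
$$

*Then*

$$
G_\rho(r_{i,z})\in[\ell_i,u_i]\qquad\text{for all }z\in Z_i,
\tag{11}
$$

*and*

$$
G_\rho(r_{2,z'})-G_\rho(r_{1,z})\in[\ell_2-u_1,\ u_2-\ell_1]
\qquad\text{for all }z\in Z_1,\ z'\in Z_2.
\tag{12}
$$

*In particular, when zero lies outside the interval in (12), all feasible reward pairs favor the same candidate.*

### 4.2 What the direct comparison removes

Each part of the theorem is one application of Lemma 3.2 (Appendix A.2). Table 1 sets these against the original steps.

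**Table 1: The two proofs of the certificate.** Equation numbers in the middle column refer to the source paper.

| Claim | Source paper, Appendix A.6 | This paper |
|---|---|---|
| The budget is reachable | Differentiate KL in the reward (83), bound the covariance (84), and transfer from the cover | Optimality and Lemma 3.2, with $f$ the cover reward |
| The strength is unique | Differentiate KL in the strength and show that the variance is positive | Lemma 3.2 with $r'=r$ |
| The gain is stable | Differentiate the strength implicitly, apply the chain rule (85), project in a covariance inner-product space, bound the variances (86), and integrate along a segment | Lemma 3.2 with $f=r_G$ |

The new proof needs no derivative formula for Gibbs policies and no regularity of the strength as a function of the reward. It uses the linear reward class only to bound two seminorms.

### 4.3 Sharpness of the gain bound

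**Proposition 4.2 (Optimality of the constant).** *For every $T>0$ and $c\in(0,1)$, there is an instance with one prompt and four responses that satisfies the hypotheses of Theorem 4.1 with $T_i=T$, but for which (11) fails if $H$ is replaced by $cH$ in (10).*

Raising both strengths to $T$ therefore costs nothing in the worst case. The construction is in Appendix A.3 and is not needed for the proof of the theorem.

## 5 Conclusion

The matched-KL certificate follows from comparing two optimizers under each other's rewards. Equal KL distances cancel the penalties in this comparison, and the resulting signs remove any need to track the optimization strength. One stability inequality then gives the whole theorem with its original constants.

## AI use statement

An AI system wrote this paper, including the proofs. The proofs have not been formally machine-checked.

## A Proofs and constructions

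### A.1 Stability of two optimized policies

**Proof of Lemma 3.1.** Subtract from $f$ the midpoint of its range at each prompt, so that $|f|\le\frac12\operatorname{osc}_y f$. By Cauchy–Schwarz,

$$
\langle p-q,f\rangle^2\le
\Big\langle\frac{p+q}{2},f^2\Big\rangle\cdot
\mathbb E_x\sum_y\frac{2(p-q)^2}{p+q}.
$$

The first factor is at most $\frac14\|f\|_{\rm osc}^2$. The second is at most $J(p,q)$, term by term, because for $a\ge b>0$,

$$
\frac{2(a-b)}{a+b}=2\tanh\Big(\frac12\log\frac ab\Big)\le\log\frac ab. \qquad\square
$$

**Proof of Lemma 3.2.** Write $J=J(p,q)$. By (2), $\log(p/q)$ equals $sr-tr'$ up to a function of $x$ alone. Hence

$$
J=s\langle p-q,r\rangle+t\langle q-p,r'\rangle\ \le\ T\langle p-q,r-r'\rangle .
\tag{13}
$$

If $s=t=T$, the last step is an equality. If $\mathrm{KL}(p)=\mathrm{KL}(q)$, then (3), applied to $p$ and to $q$, gives $\langle p-q,r\rangle\ge0$ and $\langle q-p,r'\rangle\ge0$. Both $s$ and $t$ may therefore be raised to $T$.

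By (7), the right side of (13) is at most $\frac T2\|r-r'\|_{\rm osc}\sqrt J$. Thus $\sqrt J\le\frac T2\|r-r'\|_{\rm osc}$, which also holds when $J=0$. Substituting this into (7) gives (8). $\square$

### A.2 The matched-KL certificate

**Proof of Theorem 4.1.** Fix $i$ and $z\in Z_i$, and choose a cover point $z_j$ within distance $\delta_i$ of $z$. Write $r=r_{i,z}$, $\hat r=r_{i,z_j}$, and $T=T_i$. From (4), (5), and Cauchy–Schwarz,

$$
\|r-\hat r\|_{\rm osc}\le\delta_i\sqrt{\mathbb E_xD_x^2},
\qquad
\|\hat r\|_{\rm osc}\le\sqrt{\mathbb E_x\widehat B_{i,x}^2}.
\tag{14}
$$

*Existence.* Apply (3), then Lemma 3.2 at common strength with $f=\hat r$, and then (14):

$$
\rho_{\hat r}(T)-\rho_r(T)
\le T\langle\pi_T^{\hat r}-\pi_T^r,\hat r\rangle
\le\frac{T^2}{4}\|\hat r\|_{\rm osc}\|r-\hat r\|_{\rm osc}
\le K_i(T)\delta_i.
$$

By (9), $\rho_r(T)>\rho>0=\rho_r(0)$. Continuity gives a solution of $\rho_r(t)=\rho$ in $(0,T)$.

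*Uniqueness.* Suppose $\rho_r(s)=\rho_r(t)=\rho$, so that $s,t>0$. Apply Lemma 3.2 with $r'=r$ and with $\max\{s,t\}$ in place of $T$. The right side of (8) vanishes for every $f$, so $\pi_s^r=\pi_t^r$ at almost every prompt. By (2), $(s-t)r$ is then constant in $y$ at almost every prompt. If $s\ne t$, the same is true of $r$, which forces $\rho_r\equiv0$ and contradicts $\rho>0$.

*Gain.* The preceding steps apply to every point of $Z_i$, including $z_j$. Thus both $r$ and $\hat r$ reach KL distance $\rho$ at strengths in $(0,T)$. Lemma 3.2 at common KL with $f=r_G$ gives

$$
|G_\rho(r)-G_\rho(\hat r)|
\le\frac T4\|r_G\|_{\rm osc}\|r-\hat r\|_{\rm osc}
\le H(T)\delta_i.
$$

Consequently $|G_\rho(r)-\widehat G_{i,j}|\le\varepsilon_{i,j}+H(T)\delta_i$, which implies (11). Taking the difference of the two candidates' bounds gives (12). $\square$

### A.3 A four-response construction

**Proof of Proposition 4.2.** Take one prompt, and let $\pi_0$ be uniform on $y=(y_1,y_2)\in\{-1,1\}^2$. Set $\phi(y)=y$, $r_G=y_2$, $A=(1,0)$, and $N=(0,1)^\top$. For both candidates use $w_0=(1,0)^\top$, so that $r_z=y_1+zy_2$ for $|z|\le R$. Use the cover $\{0\}$, with $\delta=R$. Then

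$$
D_x=B_G=2,\qquad \widehat B_x=2(1+R),\qquad K(T)=T^2(1+R),\qquad H(T)=T.
$$

Under $\pi_t^{r_z}$, the two coordinates are independent, with means $\tanh t$ and $\tanh(tz)$. The target gain is therefore $\tanh(tz)$, and

$$
\rho_{r_z}(t)=k(t)+k(tz),\qquad k(a)=a\tanh a-\log\cosh a.
$$

Here $k(0)=0$, and $k$ is strictly increasing on $[0,\infty)$ because $k'(a)=a/\cosh^2a$.

Choose $\tau\in(cT,T)$ and set $\rho=k(\tau)+k(\tau R)$. Condition (9) becomes

$$
k(T)-T^2(1+R)R>k(\tau)+k(\tau R),
$$

which holds for all sufficiently small $R>0$. The gain at the cover point is exactly zero, so we may take $\widehat G=\varepsilon=0$. With $cH$ in place of $H$, the upper endpoint in (10) is $cTR$. The feasible reward $r_R$ reaches $\rho$ at strength $\tau$, and its gain $\tanh(\tau R)$ exceeds $cTR$ for small $R$. $\square$

## B Related work

**Matched-KL certificates.** The setting, statement, and constants of Theorem 4.1 are due to Anonymous (2027). So is the plan of transferring reachability and then gain from a finite cover. In robust reinforcement learning, Wang et al. (2026) likewise differentiate an active KL constraint along a segment of value vectors to compare optimizers. Our contribution is to obtain both transfer estimates, and uniqueness, from the single comparison (13), and to show that the gain constant is sharp.

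**Stability of regularized and constrained optimizers.** Adding two optimality conditions and using strong convexity is a classical way to show that an optimizer is Lipschitz in a linear objective. It appears in smoothing (Nesterov, 2005) and in the analysis of follow-the-regularized-leader (Shalev-Shwartz, 2012). Gao & Pavel (2017) and Nair (2025) give Lipschitz and co-coercivity bounds for softmax at a fixed temperature. The common-strength case of Lemma 3.2 belongs to this theory and is not new. The common-KL case is an entropic counterpart of the Lipschitz continuity of linear maximization over strongly convex sets (Polovinkin, 1996; Abernethy et al., 2018). Those bounds involve the curvature of the set and the norms of the objectives. Equation (13) works with the strengths themselves, which is how it produces exactly $H(T)$.

**KL identities and alignment.** Inequality (3) is the Gibbs variational principle. Yang et al. (2024) use its exact remainder to show that a nearly optimal policy within a KL budget is close to the optimal one. Dymetman (2026) derives many exponential-family facts algebraically from the affine form of the log-ratio, which also underlies the equality in (13). We apply these identities symmetrically to the optimizers of two different rewards at one budget.

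**Divergence inequalities.** Lemma 3.1 is a known consequence of Pinsker's inequality. Its proof here takes the standard route through triangular discrimination; see Topsøe (2000) for that divergence and Sason (2015) for tight bounds between Jeffreys divergence and total variation. Mroueh (2024) uses inequalities of this type to bound an aligned policy's improvement over the reference. We use one between two aligned policies, where the divergence shrinks with the distance between their rewards.
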